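# Provably Zero Gap: Matching the Optimal Policy with Finitely Many Noisy Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust DPO (rDPO) learns a $d$-dimensional log-linear policy from $n$ preferences flipped at rate $\epsilon$. Chowdhury, Kini and Natarajan (2024) proved that its reward falls short of that of the optimal KL-regularized policy by $O(\frac1{1-2\epsilon}\sqrt{d/n})$. Later bounds on this sub-optimality gap also decay as $n^{-1/2}$.

We show that the minimax expected gap becomes **exactly zero at a finite sample size**, and we locate that sample size. For bounded policy classes with well-conditioned features it is $\Theta\big(d/(\beta^2(1-2\epsilon)^2)\big)$, where $\beta$ is the KL regularizer. Below it, no algorithm closes more than two thirds of the initial gap in the worst case. Above it, our policy earns at least the reward of the optimal policy in expectation, for every reward in the class, and stays within KL divergence $O(d/n)$ of that policy. We also find the minimax gap at confidence $1-\delta$. It is $(2+o(1))z_\delta^2/(\beta(1-2\epsilon)^2n)$, where $z_\delta$ is the normal quantile, whatever the dimension, the features and the initial policy.

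## 1 Introduction

Direct preference optimization (DPO; Rafailov et al., 2023) uses pairwise preferences to move a supervised fine-tuned (SFT) policy towards the maximizer $\pi^*$ of a KL-regularized reward. Chowdhury, Kini and Natarajan (2024), henceforth CKN, corrected its loss for random label flips. They evaluate the learned policy $\hat\pi$ by the sub-optimality gap $r^*(\pi^*)-r^*(\hat\pi)$, which they bound through the parameter estimation error.

That error cannot decay faster than $n^{-1/2}$, so one might expect their rate to be the best possible. However, their criterion compares *unregularized* rewards against a *regularized* optimum. Reward still increases to first order if one moves past $\pi^*$, and this gain can pay for estimation error. The difficulty lies with very weak rewards. The gain is then quadratic in the reward, any bias costs a linear amount, and the data barely indicate where to move.

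In this work, we determine how small the gap can be made. Our contributions are as follows.

**Zero gap from finite data.** Let $M\ge d$ be the largest leverage of a comparison. For bounded policy classes, $O(M/(\beta^2(1-2\epsilon)^2))$ samples make the expected gap nonpositive for all rewards simultaneously (Theorem 4.1). We assume no margin between answers. A second estimator replaces the exponential dependence on the policy bound by the curvature factor of CKN, at the price of an extra factor $\tilde O(d)$ (Theorem 4.2).

**Matching lower bounds.** The first threshold is optimal in $M$, $\beta$ and $\epsilon$. Below it, the worst-case gap has order $\min\{\beta,\ d/(\beta(1-2\epsilon)^2n)\}$. The curvature factor in the second threshold is also necessary (Theorem 4.3 and Corollary 4.4).

**An exact constant.** For high-probability guarantees, we find the asymptotic minimax gap including its constant. It is attained by running rDPO with $\beta/2$ in place of $\beta$ (Theorem 4.5).

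### 1.1 Related Work

The rDPO loss applies the unbiased correction of Natarajan et al. (2013). Zhou et al. (2025) remove an $n^{-1/4}$ term from the general bound of CKN and obtain $n^{-1/2}$ for the same gap. Weng et al. (2026) obtain $n^{-1/2}$ for general classes and arbitrary comparators. Our results use the specific comparator $\pi^*$.

Faster rates are known for other criteria. The KL-regularized objective admits a $1/n$ rate (Zhao et al., 2024). Wu et al. (2025) extend this to flipped labels, with a lower bound that grows with the complexity of the class. Chowdhury, Zhou and Natarajan (2024) and Kim et al. (2026) prove lower bounds for parameter or KL error. These risks are positive at every sample size. Kang (2026) obtains exponentially small regret under a uniform margin, which excludes the weak rewards that are hardest here. We know of no earlier result in which the minimax gap vanishes.

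Several ingredients come from elsewhere. Zheng et al. (2024) found empirically that extrapolating beyond an aligned checkpoint helps. Lemma 3.1 uses the stability argument of Gonen and Shalev-Shwartz (2018). Our calibration is a parametric bootstrap at a single point, and our coupling resembles the random homotopies of Koltchinskii and Zhilova (2021). Lemma 5.1 uses the sample-split Taylor estimators of Koltchinskii and Li (2023). Theorem 4.5 studies a minimax quantile (Ma et al., 2024) through local asymptotics, as Hirano and Porter (2009) did for treatment choice.

## 2 Background and Problem Setup

A prompt $s\sim\rho$ receives two independent answers $a,a'$ from the SFT policy $\pi_0(\cdot|s)$, which has full support on a finite set. Let $\phi(s,a)\in\mathbb R^d$ be bounded features. We call $(\rho,\pi_0,\phi)$ the *design*, and define
$$x=\phi(s,a)-\phi(s,a'),\qquad \Sigma=\mathbb E[xx^\top],\qquad M=\sup_{s,a,a'}x^\top\Sigma^{-1}x\ \ge d .$$
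We assume feature coverage, that is, $\Sigma\succ0$. The problem is invariant under invertible linear changes of features, so we take $\Sigma=I$ except in explicit examples. The centered features $\bar\phi(s,a)=\phi(s,a)-\mathbb E_{a'\sim\pi_0}\phi(s,a')$ then satisfy $\|\bar\phi\|^2\le M$ and $\mathbb E[\bar\phi\bar\phi^\top]=I/2$.

**Optimal Policy.** Write $\pi_v(a|s)\propto\pi_0(a|s)e^{\langle v,\phi(s,a)\rangle}$, so that $v$ is $\theta-\theta_0$ in CKN. Fix $\beta\in(0,1]$. Up to a function of the prompt, the reward is $r^*=\beta\langle w,\phi\rangle$. The maximizer of $r^*(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_0)$ is then $\pi^*=\pi_w$. Rewards and divergences of policies are averaged over prompts. For a given $\alpha\ge1$, the unknown $w$ lies in
$$\mathcal W=\{v:\ |\langle v,x\rangle|\le\alpha\text{ for all }s,a,a'\}.$$
The bound $|f_\theta|\le\alpha_0$ of CKN implies this for any $\alpha\ge4\alpha_0$.

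**Preference Noise.** We observe $n$ independent comparisons with Bradley–Terry labels $y\in\{\pm1\}$, each flipped with probability $\epsilon\in[0,1/2)$. Put
$$\eta=1-2\epsilon,\qquad m=\beta^2\eta^2n,\qquad g(u)=\tfrac2\beta\tanh\tfrac{\beta u}2,\qquad \gamma=g'(\alpha)\ge e^{-\beta\alpha}.$$
Here $m\le n$ is the effective sample size, and $\gamma$ is four times the curvature constant of CKN. The rescaled label $Y=2y/(\beta\eta)$ satisfies $\mathbb E[Y|x]=g(\langle w,x\rangle)$.

**Performance Measure.** Let $\mathrm{Gap}(\pi)=r^*(\pi^*)-r^*(\pi)$. We study
$$\mathfrak G_n=\inf_{\hat\pi}\sup_{w\in\mathcal W}\mathbb E_w\mathrm{Gap}(\hat\pi),\qquad \mathfrak Q_n(\delta)=\inf\Big\{q:\ \exists\hat\pi,\ \sup_{w\in\mathcal W}\mathbb P_w[\mathrm{Gap}(\hat\pi)>q]\le\delta\Big\}.$$
Both are nonnegative, because every policy has gap zero at $w=0$.

The learner knows $\alpha,\beta,\epsilon$ and the design. Knowledge of the prompt distribution $\rho$ is an assumption that CKN do not make. Theorem 4.2 uses it, Theorem 4.1 uses it only through $\Sigma$, and rDPO with $\beta/2$ does not need it.

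## 3 Our Approach: Overshoot and Calibrate

Define $G(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi}\langle w,\bar\phi(s,a)\rangle$. It is linear in $\pi$, vanishes at $\pi_0$, and satisfies $\mathrm{Gap}(\pi)=\beta(G(\pi_w)-G(\pi))$. Moreover $\nabla_vG(\pi_v)=H(v)w$, where $H(v)=\mathbb E_s\mathrm{Cov}_{\pi_v(\cdot|s)}(\phi)$.

For $v\in2\mathcal W$ we have $e^{-2\alpha}\le\pi_v/\pi_0\le e^{2\alpha}$. Hence $\frac12e^{-2\alpha}I\preceq H(v)\preceq\frac\kappa2I$, where $\kappa\le e^{2\alpha}$ is the relative condition number taken over $2\mathcal W$. Overshooting therefore gains reward:
$$G(\pi_{(1+\lambda)w})-G(\pi_w)\ge\tfrac\lambda2e^{-2\alpha}\|w\|^2\qquad(0\le\lambda\le1).\tag{1}$$

### 3.1 Halving the Regularizer

Up to positive scaling and an additive constant, the rDPO loss is $\Gamma(\langle v,x\rangle)-Y\langle v,x\rangle$, where $\Gamma'=g$. Let $\tilde w$ be its empirical minimizer over $\mathcal W$, with ties broken by least norm. Running rDPO with $\beta/2$ over $2\mathcal W$ returns $\pi_{2\tilde w}$. If $\bar H$ is the average of $H$ on the segment from $w$ to $2\tilde w$, then
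$$\mathrm{Gap}(\pi_{2\tilde w})=-\beta\,w^\top\bar H(2\tilde w-w)=\beta\big(\|\tilde w-w\|_{\bar H}^2-\|\tilde w\|_{\bar H}^2\big).\tag{2}$$

**Lemma 3.1.** *For every $n$ and $w\in\mathcal W$,*
$$\mathbb E\|\tilde w-w\|^2\le\frac{32d}{\gamma^2m},\qquad \mathbb E\,\mathrm{Gap}(\pi_{2\tilde w})\le\frac{16\beta\kappa d}{\gamma^2m}.$$

This already squares the rate $\sqrt{\kappa d/(\gamma^2m)}$ of CKN. However, the policy does not converge to $\pi^*$, and the bound is still positive.

### 3.2 Calibrating with Coin Flips

To stay near $\pi^*$, we cap the overshoot at length $t$:
$$T(v)=v+\min\{1,t/\|v\|\}\,v .$$
This map is the identity plus the projection onto a ball, so it is 2-Lipschitz.

To reach zero, we must remove the term of $\mathbb E_w\mathrm{Gap}$ that is linear in $w$ at $w=0$. This requires that, on pure noise, the learner reproduce the mean features of $\pi_0$ on average. We enforce this by subtracting what it learns from coin flips. The estimator has four steps.

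1. **Smooth the labels.** Draw $Z_i\in[-1,1]$ with density $\frac12(1+\frac{y_i}2\operatorname{sign}z)$, and set $D_i=8Z_i/(\beta\eta)$.
2. **Fit.** Let $V$ be the span of the eigenvectors of $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$ with eigenvalues in $[\frac12,\frac32]$. Let $\bar g$ equal $g$ on $[-\alpha,\alpha]$ and follow its tangent lines outside, and let $\bar\Gamma'=\bar g$. Set
$$\hat w=\arg\min_{v\in V}\ \sum_i\big[\bar\Gamma(\langle v,x_i\rangle)-D_i\langle v,x_i\rangle\big].$$
3. **Overshoot.** Form $P(T\hat w)$, where $P(v)(a|s)\propto\pi_0(a|s)e^{c(\langle v,\bar\phi(s,a)\rangle)}$. The clipping function $c$ is odd, equals $u$ on $[0,2\alpha]$, and equals $2\alpha+\tanh(u-2\alpha)$ beyond. Thus $P(v)=\pi_v$ for $v\in2\mathcal W$.
4. **Calibrate.** Let $\hat w^0$ be the fit on the same pairs with fair coins as labels. Let $\mathbb E^0$ average over these coins and their smoothing. Output
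$$\hat\pi=P(T\hat w)-\mathbb E^0P(T\hat w^0)+\pi_0 .\tag{3}$$

## 4 Theoretical Analysis

Throughout, $C$ and $C_0$ denote absolute constants, and $C$ may change between occurrences. All proofs are in the appendix.

### 4.1 Zero Expected Gap

**Theorem 4.1 (Zero gap).** *Let $K=e^{C_0\alpha}$ with $C_0$ large enough. Suppose $m\ge KM$ and $t\ge K\sqrt{d/m}$. Then (3) is a policy, and the following hold for every $w\in\mathcal W$.*

1. $\mathbb E\,\mathrm{Gap}(\hat\pi)\le-\frac\beta4e^{-2\alpha}\|w\|\min\{\|w\|,t\}\le0$. *In particular, $\mathfrak G_n=0$.*
2. $\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^*)\le Kt^2$.
3. *Let $\delta\in(0,1)$. If $n\ge10M\log(4d/\delta)$ and $t\ge K\sqrt{\log(2/\delta)/m}$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le\frac{K\log(2/\delta)}{\beta(1-2\epsilon)^2n}.$$

**Closeness to the optimal policy.** For fixed $\alpha$, the smallest allowed $t$ gives KL error $O(d/m)$, the same order as the guarantee for rDPO. The sub-optimality in the regularized objective equals $\beta\,\mathrm{KL}(\hat\pi\|\pi^*)$, so the estimator keeps the fast rate for that objective too.

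**Idea of the proof.** Smoothing lets us couple the real run with the coin-flip run so that $\hat w=w+\hat w^0+\Delta$, where $\Delta$ has size $\|w\|\sqrt{M/m}$. Calibration cancels the mean effect of $\hat w^0$. The remaining loss is a small multiple of $\|w\|^2$, which (1) covers however small $w$ is.

The factor $e^{C_0\alpha}$ can be much larger than $1/\gamma^2\le e^{2\beta\alpha}$. Our second estimator avoids it.

**Theorem 4.2 (Polynomial threshold).** *Let $\iota=\alpha+\log(1+m)$. If $m\ge C\iota^2dM/\gamma^2$, there is an estimator such that, for every $w\in\mathcal W$,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le0,\qquad \mathbb E\,\mathrm{KL}(\hat\pi\|\pi^*)\le\frac{C\iota dM}{\gamma^2m}.$$

**Comparison with rDPO.** CKN ask for $m$ of order $\kappa d/\gamma^2$ to guarantee a constant gap. They bound $\kappa$ by $L^2/\lambda_{\min}$, where, in the original coordinates, $\|\phi\|\le L$ and $\lambda_{\min}$ is the least eigenvalue of the SFT covariance $\Sigma/2$. The same quantity bounds $M/2$. With this bound on $\kappa$, their sample size already gives zero expected gap, up to a factor $O(\iota^2)$.

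### 4.2 Lower Bounds

**Theorem 4.3.**

1. *Let $M\ge2d$ and $m\le M/4$. There is a design of dimension $d$ and leverage at most $M$ with $\mathfrak G_n\ge\frac\beta{24}\min\{1,d/m\}$. On its hard instances, every learner retains on average at least a third of the gap of $\pi_0$.*
2. *Let $\epsilon\ge1/4$, $\beta\le1/4$ and $\alpha\ge10$. There is a design with $d=2$ and $M=e^{\alpha/2}$ such that $\mathfrak G_n\ge\beta/20$ whenever $m\le M/(100\gamma^2)$.*

Let $\mathfrak G_n(d,M)$ be the supremum of $\mathfrak G_n$ over designs of dimension $d$ and leverage at most $M$. Lemma 3.1, Theorems 4.1 and 4.3, and the trivial bound $\mathrm{Gap}\le\beta\alpha$ give the following.

**Corollary 4.4 (Minimax expected gap).** *For $M\ge2d$, with implied constants depending only on $\alpha$,*
$$\mathfrak G_n(d,M)\ \begin{cases}\asymp\ \min\Big\{\beta,\ \dfrac{d}{\beta(1-2\epsilon)^2n}\Big\}&\text{if } n\le\dfrac{M}{4\beta^2(1-2\epsilon)^2},\\[3mm] =\ 0&\text{if } n\ge\dfrac{KM}{\beta^2(1-2\epsilon)^2}.\end{cases}$$

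**All or nothing.** For well-conditioned features, meaning $M=O(d)$, the gap falls from order $\beta$ to zero within a constant factor of the sample size. Label flips move this transition by the factor $(1-2\epsilon)^{-2}$.

**Effect of curvature.** By Theorem 4.3(2), the threshold of Theorem 4.2 is tight up to $d\iota^2$. Taking $\beta=1/4$ also shows that a constant $K$ valid for all $\beta$ must be exponential in $\alpha$.

### 4.3 Exact High-Probability Gap

Let $\Phi$ be the standard normal distribution function, and let $z_\delta=\Phi^{-1}(1-\delta)$.

**Theorem 4.5 (Minimax quantile).** *Fix any design, any $\alpha,\beta,\epsilon$, and $\delta\in(0,1/2)$. Then*
$$\lim_{n\to\infty}n\,\mathfrak Q_n(\delta)=\frac{2z_\delta^2}{\beta(1-2\epsilon)^2}.$$
*The limit is attained by $\pi_{T\tilde w}$ for any caps $t_n\in(0,\infty]$ with $\sqrt n\,t_n\to\infty$.*

**Universality.** The limit does not depend on $d$, $M$, $\kappa$ or $\gamma$. The choice $t_n=\infty$ is rDPO with $\beta/2$. A choice with $t_n\to0$ attains the same constant and also converges to $\pi^*$.

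**Plain rDPO does not attain this rate.** At an interior point $w\ne0$, the regular M-estimator $\tilde w$ is asymptotically normal with nonsingular covariance, and $H(w)w\ne0$. By the delta method, $\sqrt n\,\mathrm{Gap}(\pi_{\tilde w})$ has a nondegenerate centered normal limit. So the exponent in the bound of CKN is correct for their estimator.

## 5 Generalizations and Extensions

**Nearly unbiased policies.** CKN make the loss unbiased. The following lemma, which underlies Theorem 4.2, nearly does so for the policy itself.

**Lemma 5.1.** *Let $\Lambda\in[1,2]$, and let $k\ge1$ be an integer with $m\ge Ck^2dM/\gamma^2$. There is an estimator $\tilde\pi$ with $\frac12e^{-2\alpha}\le\tilde\pi/\pi_0\le\frac32e^{2\alpha}$ such that, for all $w\in\mathcal W$ and all $s,a$,*
$$|\mathbb E_w\tilde\pi(a|s)-\pi_{\Lambda w}(a|s)|\le3e^{2\alpha}2^{-k}\,\pi_0(a|s).$$

With $\Lambda=1$ and the largest allowed $k$, the averaged policy is within $e^{-\Omega(\sqrt n)}$ of $\pi^*$ on any fixed design. Thus even the absolute value of the expected gap can decay faster than every power of $n$.

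**Log-linear outputs.** The policies in Theorems 4.1 and 4.2 have full support. So $v\mapsto\mathrm{KL}(\hat\pi\|\pi_v)$ has a minimizer $\hat v\in\mathbb R^d$, and $\pi_{\hat v}$ has the same mean features as $\hat\pi$. It therefore has the same gap, and
$$\mathrm{KL}(\pi_{\hat v}\|\pi^*)=\mathrm{KL}(\hat\pi\|\pi^*)-\mathrm{KL}(\hat\pi\|\pi_{\hat v}).$$
Both theorems thus hold with a log-linear output, whose parameter may lie outside $\mathcal W$.

**Conclusion.** For a bounded class, the gap of CKN can be reduced to zero in expectation and to an exact multiple of $1/n$ in probability. Neither can be improved further. Our results are statistical, and we have not studied the cost of computing the calibration term. It remains open whether $m\ge M\,\mathrm{poly}(\alpha,\log M)/\gamma^2$ always suffices for zero gap.

# Appendix

## A Missing Details

### A.1 Proof of Lemma 3.1

Take $n+1$ samples with rDPO losses $\ell_i$. As a function of $\langle v,x_i\rangle\in[-\alpha,\alpha]$, each loss is $\gamma$-strongly convex and $A$-Lipschitz, where $A=4/(\beta\eta)$.

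Let $v$ be the minimizer for all samples and $v_i$ the minimizer with sample $i$ removed. Put $S=\sum_jx_jx_j^\top$ and $h_i=x_i^\top S^+x_i$, so that $\sum_ih_i\le d$. Adding the two first-order optimality conditions gives
$$\gamma\|v_i-v\|_S^2\le A|\langle x_i,v_i-v\rangle| .$$
Since $\langle x_i,v_i-v\rangle^2\le h_i\|v_i-v\|_S^2$, we obtain $\ell_i(v_i)\le\ell_i(v)+A^2h_i/\gamma$.

Each $v_i$ has the law of $\tilde w$ and is independent of sample $i$. Average over $i$ and use $\sum_i\ell_i(v)\le\sum_i\ell_i(w)$. The population loss $\mathcal L$ then satisfies $\mathbb E\mathcal L(\tilde w)-\mathcal L(w)\le16d/(\gamma m)$.

The function $\mathcal L$ is $\gamma$-strongly convex on $\mathcal W$, and $\nabla\mathcal L(w)=0$. This proves the first claim. The second follows from (2). ∎

### A.2 Proof of Theorem 4.1

Write $A\lesssim B$ if $A\le e^{C\alpha}B$ with $C$ independent of $C_0$. Note that $1/\gamma\lesssim1$. Let $X$ denote the unlabeled data, let $u_i=\langle w,x_i\rangle$, and let $\|b\|_n^2=\frac1n\sum_i b_i^2$.

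We use one concentration fact. If $U$ is uniform on $[0,1]^n$ and $f$ is $A$-Lipschitz, then
$$\operatorname{Var}f(U)\le A^2,\qquad \mathbb P[f(U)>\mathbb Ef(U)+Az]\le e^{-z^2/2}\quad(z\ge0).\tag{4}$$
This follows from the Gaussian Poincaré and concentration inequalities, because $\Phi$ is 1-Lipschitz.

**Step 1: coupling.** Given $X$, the variable $Z_i$ has distribution function $\frac12(1+z+\tau_i(|z|-1))$ on $[-1,1]$, where $\tau_i=\beta\eta g(u_i)/4\in[-\frac12,\frac12]$. Coin-flip labels correspond to $\tau_i=0$.

Generate $D_i$ and its coin-flip version $D_i^0$ from one uniform variable $U_i$ through their quantile functions. The quantile functions of the two versions of $Z_i$ are 4-Lipschitz and differ by at most $|\tau_i|$. Hence
$$\mathbb E[D_i-D_i^0\,|\,X]=g(u_i),\qquad |D_i-D_i^0|\le2|u_i|.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $V$. The averaged fitting objective is $\gamma/2$-strongly convex on $V$. So, for $v\in V$ and $b\in\mathbb R^n$,
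$$\|\hat w-v\|\le\frac2\gamma\Big\|\frac1n\sum_i\Pi x_i\big(D_i-\bar g(\langle v,x_i\rangle)\big)\Big\|,\qquad \Big\|\frac1n\sum_i\Pi x_ib_i\Big\|\le\sqrt{\tfrac32}\,\|b\|_n.\tag{6}$$
Take $v$ to be the fit for another value of $U$ and subtract its first-order condition. This shows that $\hat w$, and likewise $\hat w^0$, is Lipschitz in $U$ with constant $\lesssim m^{-1/2}$.

The reflection $U\mapsto\mathbf 1-U$ changes the sign of $\hat w^0$, so $\mathbb E[\hat w^0|X]=0$. By (4), for every $z\in\mathbb R^d$,
$$\mathbb E[\langle\hat w^0,z\rangle^2|X]\lesssim\|z\|^2/m,\qquad \mathbb E[\|\hat w^0\|^2|X]\lesssim d/m.\tag{7}$$

**Step 2: the remainder.** Let $\Delta=\hat w-\hat w^0-w$. We claim that
$$\mathbb E\|\Delta\|^2\lesssim\min\{M\|w\|^2,d\}/m,\tag{8}$$
both unconditionally and conditionally on any $X$ with $V=\mathbb R^d$.

Put $w^\perp=w-\Pi w$, $u_i^\perp=\langle w^\perp,x_i\rangle$ and $u^0_i=\langle\hat w^0,x_i\rangle$. Apply (6) with $v=\hat w^0+\Pi w$, and subtract the identity $\sum_i\Pi x_i(D_i^0-\bar g(u_i^0))=0$. The coefficient of $\Pi x_i$ becomes
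$$\big[D_i-D_i^0-g(u_i)\big]+\big[\bar g(u_i)+\bar g(u_i^0)-\bar g(u_i+u_i^0)\big]+\big[\bar g(u_i+u_i^0)-\bar g(u_i+u_i^0-u_i^\perp)\big].$$
We bound the contribution of each bracket to the second moment given $X$.

- The first brackets are independent and centered. By (5) they contribute at most
$$\frac4{n^2}\sum_i\|\Pi x_i\|^2u_i^2\le\frac4n\min\{M\|u\|_n^2,\tfrac32\alpha^2d\}.$$
- The second is at most $|u_i||u_i^0|$ in absolute value, because $\bar g(0)=0$ and $\bar g'$ is 1-Lipschitz. By (6), (7) and $|u_i|\le\alpha$, it contributes $\lesssim\min\{M\|u\|_n^2,d\}/m$.
- The third is at most $|u_i^\perp|$ in absolute value, so it contributes at most $\frac32\|u^\perp\|_n^2$.

Since $\Delta=\hat w-v-w^\perp$, we get
$$\mathbb E[\|\Delta\|^2|X]\lesssim\min\{M\|u\|_n^2,d\}/m+\|w^\perp\|^2+\|u^\perp\|_n^2 .$$
If $V=\mathbb R^d$, then $w^\perp=0$ and $\|u\|_n^2\le\frac32\|w\|^2$, which proves the conditional claim.

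In general, $1+\mu\le10(\mu-1)^2$ for every $\mu\ge0$ outside $[\frac12,\frac32]$. So the last two terms sum to at most $10\|(\hat\Sigma-I)w\|^2$. Moreover,
$$\mathbb E\|(\hat\Sigma-I)w\|^2\le\tfrac1n\mathbb E\big[\|x\|^2\langle w,x\rangle^2\big]\le\tfrac1n\min\{M\|w\|^2,\alpha^2d\}.$$
Together with $\mathbb E\|u\|_n^2=\|w\|^2$, this proves (8).

**Step 3: from parameters to policies.** Put $h_v=\langle v,\bar\phi(s,a)\rangle$, $\psi=e^c$ and
$$p_v=\frac{P(v)}{\pi_0}=\frac{\psi(h_v)}{\mathbb E_{\pi_0(\cdot|s)}\psi(h_v)},\qquad N_v=|h_v|+\mathbb E_{\pi_0(\cdot|s)}|h_v|.$$
The functions $\psi$, $1/\psi$, $|\psi'|$ and $|\psi''|$ are all $\lesssim1$. By the quotient rule, the directional derivatives of $p$ at any base point satisfy
$$|\partial_vp|\lesssim N_v,\qquad |\partial_v\partial_{v'}p|\lesssim N_vN_{v'}+\mathbb E_{\pi_0(\cdot|s)}|h_vh_{v'}|.\tag{9}$$
In $L^2(\rho\times\pi_0)$ we have $\|N_v\|_{L^2}\le\sqrt2\|v\|$. Writing $G(v)=G(P(v))$, we deduce
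$$\|p_v-p_{v'}\|_{L^2}\lesssim\|v-v'\|,\qquad |G(v)-G(v')|\lesssim\|w\|\,\|v-v'\|.\tag{10}$$

Let $q=T\hat w^0$. It is a multiple of $\hat w^0$ by a factor in $[1,2]$. So (7) gives $\mathbb E[|h_q|\mid X]\lesssim\sqrt{M/m}\le K^{-1/2}$ for every $s,a$.

By (9), $|\mathbb E^0p_q-1|\lesssim K^{-1/2}$, whereas $p_v\ge e^{-4\alpha-2}$ for every $v$. For large $C_0$, the entries of (3) are therefore positive. They sum to one, so $\hat\pi$ is a policy.

Next, integrate the second bound in (9) over the parallelogram spanned by $2w$ and $q$. This gives $\mathbb E[|p_{2w+q}-p_q-p_{2w}+p_0|\mid X]\lesssim K^{-1/2}N_w$. Multiplying by $|h_w|$ and averaging over $s,a$ yields
$$\mathbb E\big[|G(2w+q)-G(q)-G(2w)|\ \big|\ X\big]\lesssim K^{-1/2}\|w\|^2.\tag{11}$$

**Step 4: the expected gap.** By (3),
$$-\mathbb E\,\mathrm{Gap}(\hat\pi)/\beta=\mathbb E[G(T\hat w)-G(q)]-G(w).$$

Suppose first that $\|w\|\le t/2$. The vector $T(\hat w^0+w)-q-2w$ vanishes when $\|\hat w^0\|\le t/2$, and its norm never exceeds $4\|w\|$. By (7), (8) and Markov's inequality,
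$$\mathbb E\|T\hat w-q-2w\|\le2\,\mathbb E\|\Delta\|+4\|w\|\,\mathbb P[\|\hat w^0\|>t/2]\lesssim K^{-1/2}\|w\|.$$
With (10) and (11), this gives $|\mathbb E[G(T\hat w)-G(q)]-G(2w)|\lesssim K^{-1/2}\|w\|^2$. In this case $2w=Tw$.

Suppose instead that $\|w\|>t/2$. By (7), (8) and (10),
$$|\mathbb E[G(T\hat w)-G(q)]-G(Tw)|\lesssim\|w\|\sqrt{d/m}\le\|w\|\,t/K.$$

In both cases the error is $\lesssim K^{-1/2}\|w\|\min\{\|w\|,t\}$. By (1),
$$G(Tw)-G(w)\ge\tfrac12e^{-2\alpha}\|w\|\min\{\|w\|,t\}.\tag{12}$$
Part 1 follows for large $C_0$. The same argument proves it conditionally on any $X$ with $V=\mathbb R^d$.

**Step 5: the remaining claims.** Bound KL by $\chi^2$ and use $\pi^*\ge e^{-\alpha}\pi_0$. Then (10), (7) and (8) give
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^*)\lesssim\mathbb E\|T\hat w-w\|^2+\mathbb E\|q\|^2\lesssim t^2+d/m\le2t^2.$$
This proves part 2.

The matrices $x_ix_i^\top$ are independent and positive semidefinite, with mean $I$ and norm at most $M$. The matrix Chernoff bound (Tropp, 2012) gives $\mathbb P[V\ne\mathbb R^d]\le2de^{-n/(10M)}\le\delta/2$.

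Fix $X$ with $V=\mathbb R^d$. By (10) and Step 1, $\mathrm{Gap}(\hat\pi)/\beta$ is Lipschitz in $U$ with constant $\lesssim\|w\|/\sqrt m$. By (4) and Step 4, with conditional probability at least $1-\delta/2$,
$$\mathrm{Gap}(\hat\pi)/\beta\le-\tfrac14e^{-2\alpha}\|w\|\min\{\|w\|,t\}+e^{C\alpha}\|w\|\sqrt{\log(2/\delta)/m}.$$
If $\|w\|\ge t$, the right side is nonpositive. Otherwise it is a quadratic in $\|w\|$ whose maximum is $\lesssim\log(2/\delta)/m$. This proves part 3. ∎

### A.3 Proof of Lemma 5.1

Put $\Psi(v)=\mathbb E[x\,g(\langle v,x\rangle)]$, $z=\Psi(w)=\mathbb E[xY]$ and $R=\gamma/(40\sqrt M)$. The map $\Psi$ is strictly monotone on $\mathbb R^d$, hence injective.

**A local inverse.** Fix $v\in\mathcal W$ and let $J=\nabla\Psi(v)\succeq\gamma I$. Consider the ball of $h\in\mathbb C^d$ with $\|h\|_J\le\frac1{20}\sqrt{\gamma/M}$. On this ball, $|\langle h,x\rangle|\le1/20$. For real $u$ and complex $\xi$ with $|\xi|\le1/20$, the ratio
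$$g'(u+\xi)/g'(u)=\big(\cosh\tfrac{\beta\xi}2+\tanh\tfrac{\beta u}2\,\sinh\tfrac{\beta\xi}2\big)^{-2}$$
is within $1/2$ of $1$. By Cauchy–Schwarz, the map
$$h\mapsto h-J^{-1}\big(\Psi(v+h)-\Psi(v)-\zeta\big)$$
is therefore a $\frac12$-contraction in $\|\cdot\|_J$. It preserves the ball whenever $\zeta\in\mathbb C^d$ has $\|\zeta\|<R$.

Its fixed point $h(\zeta)$ is a uniform limit of holomorphic iterates. So $h$ is holomorphic, and real for real $\zeta$. If $\zeta^*=z-\Psi(v)$ has norm below $R$, injectivity gives $v+h(\zeta^*)=w$.

For fixed $s,a$, define
$$F(\zeta)=\Big(\sum_{a'}\pi_{\Lambda v}(a'|s)\,e^{\Lambda\langle h(\zeta),\,\phi(s,a')-\phi(s,a)\rangle}\Big)^{-1}.$$
For real $\zeta$, this equals $\pi_{\Lambda(v+h(\zeta))}(a|s)/\pi_{\Lambda v}(a|s)$. The exponents have modulus at most $1/10$, so $F$ is holomorphic and $|F-1|\le1/2$.

Expand $F=1+\sum_{j\ge1}F_j[\zeta,\dots,\zeta]$ in symmetric multilinear forms. Cauchy's estimate and the polarization inequality, whose constant is $j^j/j!\le3^j$, give
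$$|F_j[\zeta_1,\dots,\zeta_j]|\le\tfrac12\prod_{i\le j}\big(3\|\zeta_i\|/R\big).\tag{13}$$
Cauchy's estimate also shows that $F$ is $1/R$-Lipschitz on the ball of radius $R/6$. Since policies sum to one, $\sum_a\pi_{\Lambda v}(a|s)F_j=0$ for each $j$.

**The estimator.** Form $k+1$ disjoint batches of size $n_1=\lfloor n/(k+1)\rfloor\ge n/(4k)$. Let $z_0,\dots,z_k$ be their means of $xY$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). Consider $n_1$ independent centered vectors with norm at most $B$ and second moment at most $\sigma^2$. Their mean has norm at least $u$ with probability at most $2\exp(-n_1u^2/(2\sigma^2+2Bu/3))$. Here $\sigma^2=4d/(\beta\eta)^2$ and $B=4\sqrt M/(\beta\eta)$. For large $C$, the hypothesis therefore gives
$$\mathbb P[\|z_j-z\|>R/18]\le4^{-k},\qquad \mathbb E\|z_j-z\|^2\le16kd/m\le R^2.\tag{14}$$

Choose $v\in\mathcal W$ to minimize $\|\Psi(v)-z_0\|$. Then $\|\zeta^*\|\le2\|z_0-z\|$. For $j\ge1$, let $\zeta_j$ be the projection of $z_j-\Psi(v)$ onto the ball of radius $R/6$. Set
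$$\tilde\pi=\pi_{\Lambda v}\Big(1+\sum_{j=1}^kF_j[\zeta_1,\dots,\zeta_j]\Big).$$
By (13), the factor in parentheses lies in $[\frac12,\frac32]$. Hence $\tilde\pi$ is a policy with the stated bounds.

**The bias.** Call $z_0$ *good* if $\|z_0-z\|\le R/18$, so that $\|\zeta^*\|\le R/9$. Given a good $z_0$, the $\zeta_j$ are independent with a common mean $\bar\zeta$. The projection moves $z_j-\Psi(v)$ by at most $(\|z_j-z\|-R/18)_+$. By (14) and Cauchy–Schwarz, $\|\bar\zeta-\zeta^*\|\le2^{-k}R$.

By multilinearity and (13), the conditional mean of $\tilde\pi/\pi_{\Lambda v}$ is within $2^{-k-1}$ of $F(\bar\zeta)$. It is therefore within $\frac32\cdot2^{-k}$ of $F(\zeta^*)=\pi_{\Lambda w}/\pi_{\Lambda v}$. Good values of $z_0$ thus contribute at most $\frac32e^{2\alpha}2^{-k}\pi_0$ to the bias. The other values contribute at most $\frac32e^{2\alpha}4^{-k}\pi_0$. ∎

### A.4 Proof of Theorem 4.2

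The hypothesis implies $m\ge\max\{M,\alpha^2\}$. Apply Lemma 5.1 with $\Lambda=1+1/m$ and $k=\lceil\log_2(432e^{10\alpha}m^3)\rceil=O(\iota)$. Its bias factor is
$$\omega=3e^{2\alpha}2^{-k}\le e^{-8\alpha}/(144m^3).$$
Output $\hat\pi=\tilde\pi-\mathbb E_{w=0}\tilde\pi+\pi_0$. This is a policy because $\omega<\frac12e^{-2\alpha}$.

**The gap.** The case $w=0$ is trivial. Otherwise let $\mathbf e=w/\|w\|$ and $S(\pi)=G(\pi)/\|w\|$. On the interval $\{\tau:\tau\mathbf e\in\mathcal W\}$, which contains $[-M^{-1/2},M^{-1/2}]$, define
$$B(\tau)=\mathbb E_{\tau\mathbf e}S(\tilde\pi)-S(\pi_{\Lambda\tau\mathbf e}).$$
Lemma 5.1 gives $|B|\le\omega$ and $|S(\tilde\pi)|\le2e^{2\alpha}$. We next bound $B''$.

Let $\xi_i=\langle\mathbf e,x_i\rangle$. The likelihood is $L=\prod_ip_i$, where
$$p_i=\tfrac12\big(1+y_i\eta\tanh(\beta\tau\xi_i/2)\big)\ge\tfrac14\operatorname{sech}^2(\beta\tau\xi_i/2).$$
Thus $|p_i'/p_i|\le\beta\eta|\xi_i|$ and $|p_i''/p_i|\le\beta^2\eta\xi_i^2$. Both ratios have mean zero, and $\mathbb E\xi_i^2=1$, $\mathbb E\xi_i^4\le M$. From
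$$\frac{L''}L=\Big(\sum_i\frac{p_i'}{p_i}\Big)^2-\sum_i\Big(\frac{p_i'}{p_i}\Big)^2+\sum_i\frac{p_i''}{p_i}$$
we get $\mathbb E|L''/L|\le2m+\sqrt{mM}\le3m$.

The second derivative of $S(\pi_{\Lambda\tau\mathbf e})$ is $\Lambda^2$ times a prompt-averaged third central moment of $\langle\mathbf e,\phi\rangle$. Its absolute value is at most $2e^{2\alpha}\sqrt M$. Altogether, $|B''|\le8e^{2\alpha}m$.

For $0\le\tau\le\|w\|$, Taylor's formula between $\tau$ and $\tau-\sqrt{\omega/m}$ now gives
$$|B'(\tau)|\le2\sqrt{\omega m}+4e^{2\alpha}\sqrt{\omega m}\le e^{-2\alpha}/(2m).$$
By (1) with $\lambda=1/m$,
$$-\mathbb E\,\mathrm{Gap}(\hat\pi)/\beta=G(\pi_{\Lambda w})-G(\pi_w)+\|w\|\big(B(\|w\|)-B(0)\big)\ge0 .$$

**The KL error.** For good $z_0$, we have $|\tilde\pi/\pi_{\Lambda v}-1|\le3\|\zeta_1\|/R$ by (13), and $|\pi_{\Lambda w}/\pi_{\Lambda v}-1|\le\|\zeta^*\|/R$. Also $|\log(\pi_{\Lambda w}/\pi_w)|\le\alpha/m$. Hence
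$$|\hat\pi/\pi^*-1|\le C\Big(\frac{\|z_0-z\|+\|z_1-z\|}R+\frac\alpha m+e^\alpha\omega\Big).$$
On the remaining event, of probability at most $4^{-k}$, the left side is at most $3e^{3\alpha}$. Bounding KL by $\chi^2$ and using (14) gives $\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^*)\le Ckd/(mR^2)$, as claimed. ∎

### A.5 Proof of Theorem 4.3

**Part 1.** Let $p=\min\{1/d,1/(2m)\}$. Prompts $1,\dots,d$ each have probability $p$, and a prompt with zero features takes the remaining mass. There are two answers $\pm$, the SFT policy is uniform, and $\phi(j,\pm)=\pm e_j/2$. Then $\Sigma=pI/2$, and the leverage is $2/p=\max\{2d,4m\}\le M$.

Fix $b\in(0,1]$ and draw $w$ uniformly from $\{\pm b\}^d$. At each prompt $j$, the better answer has advantage $\beta b$. By concavity, $\pi^*$ selects it with probability $1/(1+e^{-b})\ge\frac12+0.231b$.

Let $\tau=\eta\tanh(\beta b/2)\le1/2$. If two parameters differ in one coordinate, the KL divergence between their data laws is
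$$\frac{np}2\,\tau\log\frac{1+\tau}{1-\tau}\le\frac43np\tau^2\le\frac{pmb^2}3\le\frac{b^2}6 .$$
By Pinsker's inequality, their total variation distance is at most $b/\sqrt{12}$. So any learner selects the better answer at prompt $j$ with average probability at most $\frac12+0.145b$.

Its average gap is therefore at least $\beta b^2pd/12$, while $\mathrm{Gap}(\pi_0)\le\beta b^2pd/4$. Taking $b=1$ proves part 1. Smaller values of $b$ show that zero gap is impossible on every neighborhood of $w=0$.

**Part 2.** Take one prompt and three answers with features $e_1,e_2,0$. Let $\pi_0=(p,p,1-2p)$ with $p=e^{-\alpha/2}\le\gamma^2$. The eigenvalues of $\Sigma$ are $2p$ and $2p(1-2p)$. The leverage is $M=1/p$, attained at $e_1-e_2$.

Compare $w=(\alpha,\alpha-1)$ with $w=(\alpha-1,\alpha)$. The pair $\{1,2\}$ has probability $2p^2$, and its mean label changes by at most $\beta\eta$. The pairs $\{1,3\}$ and $\{2,3\}$ have total probability at most $4p$. Their mean labels change by at most $\frac12\beta\eta g'(\alpha-1)\le\frac12\beta\eta e^\beta\gamma\le\beta\eta\gamma$.

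All mean labels lie in $[-\frac12,\frac12]$, so the KL divergence for one label is at most $4/3$ times the squared change. The total divergence is at most
$$\tfrac43m(2p^2+4p\gamma^2)\le8mp\gamma^2\le0.08 .$$
The total variation distance is thus at most $0.2$. Relative to the best answer, every learner loses at least $0.4\beta$ on average over the two instances. The policy $\pi^*$ loses at most $\beta\big(\frac1{1+e}+\alpha e^{-\alpha/2}\big)\le0.34\beta$. The difference exceeds $\beta/20$. ∎

### A.6 Proof of Theorem 4.5

**Upper bound.** Fix $z>z_\delta$. It suffices to show that, along every sequence $w=w_n\in\mathcal W$,
$$\limsup_n\ \mathbb P\big[\mathrm{Gap}(\pi_{T\tilde w})>2\beta z^2/m\big]\le\Phi(-z)<\delta .$$
By Lemma 3.1, $\tilde w-w=O_P(m^{-1/2})$. After passing to a subsequence, one of two cases holds.

Suppose $\sqrt m\|w\|\to\infty$. The gain in (12) is of larger order than $\|w\|/\sqrt m$, whereas $|G(\pi_{T\tilde w})-G(\pi_{Tw})|\le\kappa\|w\|\|\tilde w-w\|$. So the gap is negative with probability tending to one.

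Suppose instead that $\sqrt m\,w/2\to\mu\in\mathbb R^d$. With probability tending to one, $T\tilde w=2\tilde w$ and $\tilde w$ is interior to $\mathcal W$. Since $g(u)=u+O(|u|^3)$, the first-order condition reads
$$\frac1n\sum_ix_iY_i=\hat\Sigma\tilde w+O(\|\tilde w\|^3).$$
The summands are bounded, with mean $w+O(\|w\|^3)$ and covariance tending to $4I/(\beta\eta)^2$. By the central limit theorem, $\sqrt m\,\tilde w/2$ converges in law to $\mu+\xi$, where $\xi\sim N(0,I)$. In (2) we have $\bar H\to I/2$ in probability, so
$$\frac m{2\beta}\,\mathrm{Gap}(\pi_{T\tilde w})\ \Rightarrow\ -\|\mu\|^2-2\langle\mu,\xi\rangle .$$
If $\mu=0$, the limit is zero. Otherwise it is at least $z^2$ with probability
$$\Phi\Big(-\frac{z^2+\|\mu\|^2}{2\|\mu\|}\Big)\le\Phi(-z).$$

**Lower bound.** Fix $0<z<z_\delta$ and a unit vector $\mathbf e$. Put $w=2z\mathbf e/\sqrt m$, so that $\pm w\in\mathcal W$ for large $n$. The centered rewards for $w$ and $-w$ are opposite. Hence the sum of the two gaps of a policy does not depend on that policy. Call this sum $2q_n$. Since $H(0)=I/2$,
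$$2q_n=(1+o(1))\beta\|w\|^2=(1+o(1))\,4\beta z^2/m .$$
If $q<q_n$, no policy has both gaps at most $q$. Every learner therefore satisfies
$$\mathbb P_w[\mathrm{Gap}>q]+\mathbb P_{-w}[\mathrm{Gap}>q]\ge1-\mathrm{TV}(\mathbb P_w,\mathbb P_{-w}).$$

The log-likelihood ratio of these two laws is $\frac{2z}{\sqrt n}\sum_iy_i\langle\mathbf e,x_i\rangle+o(1)$. Under $\pm w$ it converges in law to $N(\pm2z^2,4z^2)$. So the right side tends to $2\Phi(-z)>2\delta$, and $\mathfrak Q_n(\delta)\ge q_n$ for large $n$.

Letting $z\to z_\delta$ in both bounds and substituting $m=\beta^2(1-2\epsilon)^2n$ proves the theorem. ∎
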